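# Tight Regret Bounds for Bayesian Optimization under Contextual Uncertainty with Arbitrary Convex Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization under contextual uncertainty (BOCU), the general objective of Tay et al. (2024) combines a distributionally robust expected value with its derivative in the margin. The objective is defined for every convex distribution distance, but their regret bound covers only total variation. We determine how well it can be optimized in general. For the squared exponential kernel, the optimal worst-case Bayesian regret is $T^{3/4}$ up to logarithmic factors. Thompson sampling on a backward difference attains this rate for every convex distance at almost every margin. No algorithm does better for one fixed integral probability metric on four contexts, at any margin in an interval, and exceptional margins can force linear regret. We also find the worst-case rate of Thompson sampling on the objective itself, when both terms have positive weight. It is $T^{1-1/(2m+4)}$ up to logarithmic factors, where $m$ is the number of decision variables.

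## 1 Introduction

Bayesian optimization (BO) uses a probabilistic model to maximize an expensive black-box function. Often some inputs, called contexts, are drawn by the environment after the learner has committed to a decision, so the learner must weigh the outcomes under different contexts. Tay et al. (2024) call this *BO under contextual uncertainty* (BOCU) and show that many ways of weighing are instances of one objective, $\alpha v+\beta\delta$. Here $v$ is the worst expected value over distributions within a margin $\epsilon$ of a reference, as measured by a convex distance $d$, and $\delta$ is the derivative of $v$ in $\epsilon$. The distance determines which notion of risk $\delta$ measures, so the breadth of the framework comes from the freedom to choose $d$. Their analysis of Thompson sampling (TS-BOCU), however, requires $d$ to be the total variation (TV) distance. They conjecture that a similar guarantee holds for a general class of distances.

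This paper settles the question for the class of all convex distances. Sublinear regret is achievable at all but countably many margins, but the usual $\sqrt T$ rate is not: the optimal exponent is $3/4$. TS-BOCU itself has sublinear regret at almost every margin when $\alpha>0$. Its worst-case exponent is $5/6$ with one decision variable and tends to $1$ as the dimension grows, even for the squared exponential kernel. A small change, which we call Secant-TS, restores the optimal exponent in every dimension. Table 1 summarizes these results.

Table 1: Regret for the squared exponential kernel with $\alpha,\beta>0$. The last three rows concern the worst case over instances of the regret averaged over an interval of margins.

| Algorithm | Distances | Regret | Result |
|---|---|---|---|
| TS-BOCU | TV | $\tilde O(\sqrt T+T\epsilon)$ | Tay et al. (2024) |
| Secant-TS | all convex | $\tilde O(T^{3/4})$ | Theorem 4.1 |
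| any | all convex | $\tilde\Omega(T^{3/4})$ | Theorem 4.2 |
| TS-BOCU | all convex | $\tilde\Theta(T^{1-1/(2m+4)})$ | Theorems 4.3, 4.4 |

**Related work.** Distributionally robust BO (Kirschner et al., 2020; Micheli et al., 2025) has no derivative term. Gotoh et al. (2020) interpret the derivative at $\epsilon=0$ as a measure of risk. Saday et al. (2023) study the related robust satisficing problem, with regret measured through the reward under the true distribution. Inatsu et al. (2024) and Inatsu (2025) bound the regret for general robustness measures whose credible intervals shrink with those of the underlying function. This covers $v$, but not $\delta$ in general, since $\delta$ can be discontinuous. Scarlett (2018) proves a $\sqrt T$ Bayesian lower bound for standard BO in one dimension. Bakhtiari et al. (2025) show that Thompson sampling can perform poorly in high-dimensional convex bandits.

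Our proofs use several existing ideas. The treatment of posterior samples follows Russo & Van Roy (2014) and Takeno et al. (2024). Aiming Thompson sampling at an easier target is due to Russo & Van Roy (2022). Obtaining an estimate at almost every parameter from monotonicity is a device of Struwe (1988). Proposition 3.3 is related to genericity results under linear perturbation (Bolte et al., 2011; Drusvyatskiy & Lewis, 2011), which are qualitative and do not cover our discontinuous objective. Its proof adapts the Alexandrov–Bakelman–Pucci volume argument (Caffarelli & Cabré, 1995). The construction for Theorem 4.4 was suggested by Whitney's (1935) function with an interval of critical values.

## 2 Preliminaries

Decisions lie in a compact convex set $\mathcal X\subset\mathbb R^m$, and contexts in $\mathcal C=\{c^{(1)},\dots,c^{(n)}\}\subset\mathbb R^\ell$. Fix a reference distribution $p$ on $\mathcal C$. A *convex distance* is a function $d$ such that $d(p,\cdot)$ is nonnegative, convex and lower semicontinuous on the probability simplex, with $d(p,p)=0$. For $\varphi\in\mathbb R^n$, $\epsilon>0$ and $\alpha,\beta\ge0$, define

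$$v(\varphi,\epsilon):=\min_{q:\,d(p,q)\le\epsilon}q^\top\varphi,\qquad \delta(\varphi,\epsilon):=\partial_\epsilon^+v(\varphi,\epsilon),\qquad g:=\alpha v+\beta\delta,$$

where $\partial_\epsilon^+$ is the right derivative. The function $v$ is concave and $1$-Lipschitz in $\varphi$ for $\|\cdot\|_\infty$. It is convex and non-increasing in $\epsilon$. For $\kappa\in\mathbb R$ and $r>0$,

$$v(\kappa\mathbf 1+r\varphi,\epsilon)=\kappa+r\,v(\varphi,\epsilon),\qquad -2\|\varphi\|_\infty/\epsilon\le\delta(\varphi,\epsilon)\le0. \tag{1}$$

As an infimum of continuous difference quotients, $\delta$ is upper semicontinuous in $\varphi$. The maxima below are therefore attained.

The unknown function $f$ is drawn from a centered Gaussian process (GP) on $\mathbb R^{m+\ell}$. Its kernel $k$ has unit variance and is squared exponential (SE) or Matérn with $\nu>2$. Write $\mathbf f(x):=(f(x,c^{(i)}))_{i=1}^n$. In round $t$ the learner picks $x_t$ and then observes $c_t\sim p_t^*$ and $f(x_t,c_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The distributions $p_t^*$ are fixed and unknown, and give every context probability at least $p_{\min}>0$. The Bayesian regret at margin $\epsilon$ is

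$$R_T(\epsilon):=\sum_{t=1}^T\mathbb E\Big[\max_{x\in\mathcal X}g(\mathbf f(x),\epsilon)-g(\mathbf f(x_t),\epsilon)\Big].$$

For an interval $I=[\epsilon_-,\epsilon_+]\subset(0,\infty)$, let $\bar R_T$ be the average of $R_T(\epsilon)$ over $I$. The learner always knows $\epsilon$. TS-BOCU draws $\tilde f_t$ from the posterior and picks a maximizer of $g(\tilde{\mathbf f}_t(x),\epsilon)$.

Let $\gamma_T$ be the maximum information gain on $\mathcal X\times\mathcal C$, and set

$$\eta_T:=\sqrt{\frac{\gamma_T\ln(2nT)}{p_{\min}T}}.$$

For both kernels $\eta_T\to0$, and for the SE kernel $\eta_T=\tilde O(T^{-1/2})$ (Srinivas et al., 2010). Constants $C,c>0$ depend only on $k,\mathcal X,n,\sigma,\alpha,\beta$ and $I$, unless stated otherwise. In particular, they do not depend on $d$, $p$ or the locations of the contexts.

## 3 First Derivatives under a General Distance

The derivative $\delta$ can be far less regular than $v$. Locally, any concave–convex behavior of $v$ can occur, even when $d$ is an integral probability metric (IPM), that is, a metric of the form $\sup_{\omega\in\Omega}|(q-q')^\top\omega|$. Call $F:[-1,1]^{n-3}\times[0,1]\to[-K,K]$ *$K$-admissible* if it is $K$-Lipschitz, concave in its first argument and convex in its second. All proofs are in Appendix A.

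**Proposition 3.1.** *Let $n\ge4$ and let $p$ be uniform. There is $\theta_0(n,K)>0$ such that, for every $K$-admissible $F$ and $0<\theta\le\theta_0$, some IPM satisfies*

$$v\big((u,0,1,w),\epsilon\big)=\frac{\mathbf 1^\top u}{4n}+\frac12-\epsilon+\theta F(u,\epsilon) \tag{2}$$

*for all $u\in[-1,1]^{n-3}$, $w\ge3n$ and $\epsilon\in[1/8,3/8]$.*

All our lower bounds use this proposition. They share the *lower-bound setting*: $k$ is SE, $\mathcal X=[-1/2,1/2]^m$, $\ell=1$, $p=p_t^*$ is uniform, and $I=[1/8,1/4]$. A first consequence is that no guarantee can hold at every margin.

**Proposition 3.2.** *In the lower-bound setting with $m=1$ and $\mathcal C=\{1,2,3,4\}$, there is an IPM such that, whenever $\beta>0$, every algorithm has $R_T(1/5)\ge cT$.*

Some regularity survives if the margin may decrease slightly. For $0<h<\epsilon$, define the backward difference

$$\delta_h(\varphi,\epsilon):=\frac{v(\varphi,\epsilon)-v(\varphi,\epsilon-h)}h.$$

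It is $(2/h)$-Lipschitz in $\varphi$. By convexity,

$$\delta(\varphi,\epsilon-h)\le\delta_h(\varphi,\epsilon)\le\delta(\varphi,\epsilon). \tag{3}$$

Thus $\delta(\varphi,\epsilon)$ cannot fall much under a small perturbation of $\varphi$ if the gap $\delta(\varphi,\epsilon)-\delta(\varphi,\epsilon-h)$ is small. For fixed $\varphi$, this gap is $O(h)$ on average over $\epsilon$. The optimal decision moves with $\epsilon$, however, and might always lie where the gap is large. The randomness of the prior limits this effect.

**Proposition 3.3.** *Let $d$ be any convex distance and let $\alpha>0$. For each $\epsilon\in I$, the maximizer $x_\epsilon^*$ of $g(\mathbf f(x),\epsilon)$ is almost surely unique. Define*

$$\Gamma(\epsilon,h):=\mathbb E\big[\delta(\mathbf f(x^*_\epsilon),\epsilon)-\delta(\mathbf f(x^*_\epsilon),\epsilon-h)\big].$$

*Then $\int_I\Gamma(\epsilon,h)\,d\epsilon\le Ch^{1/(m+1)}\ln(1/h)$ for all $0<h\le\min\{\epsilon_-,1\}/2$.*

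## 4 An Optimal Algorithm

Secant-TS replaces the derivative by the backward difference, with a step that shrinks slowly. Its acquisition function requires two evaluations of $v$. Tay et al. (2024) use the same number to implement TS-BOCU, with a forward difference and a step as small as numerically possible.

**Algorithm 1** Secant-TS

1. **Input:** kernel $k$, parameters $(\alpha,\beta,\epsilon,p,d)$, steps $h_1,h_2,\dots$
2. **For** $t=1,\dots,T$:
   - Draw $\tilde f_t$ from the GP posterior.
   - Choose $x_t\in\arg\max_x\ \alpha v(\tilde{\mathbf f}_t(x),\epsilon)+\beta\delta_{h_t}(\tilde{\mathbf f}_t(x),\epsilon)$.
   - Observe $c_t$ and the noisy value, and update the posterior.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *Let $d$ be any convex distance and let $\alpha,\beta\ge0$. There is a non-decreasing function $\Lambda$, with $\Lambda(\epsilon_+)-\Lambda(\epsilon_-/2)\le C$, such that Secant-TS with steps $\epsilon_-/2\ge h_1\ge h_2\ge\dots>0$ satisfies*

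$$R_T(\epsilon)\le\frac{CT\eta_T}{h_T}+\sum_{t=1}^T\big(\Lambda(\epsilon)-\Lambda(\epsilon-h_t)\big)\qquad\text{for all }\epsilon\in I. \tag{4}$$

*In particular, if $\eta_T\le1$ and $h_t=\epsilon_-\sqrt{\eta_T}/2$ for $t\le T$, then:*

1. *$\bar R_T\le CT\sqrt{\eta_T}$;*
2. *$R_T(\epsilon)=O(T\sqrt{\eta_T})$ for almost every $\epsilon\in I$;*
3. *$R_T(\epsilon)=o(T)$ for all but countably many $\epsilon\in I$.*

For the SE kernel, the steps $h_t=\epsilon_-t^{-1/4}/2$ give $\tilde O(T^{3/4})$ without knowledge of $T$. This rate is optimal, and a single instance shows it for all margins in $I$ and all large horizons.

**Theorem 4.2.** *In the lower-bound setting with $m=1$ and $\mathcal C=\{1,2,3,4\}$, there is an IPM with the following property. For all $\alpha\ge0$, $\beta>0$, $\epsilon\in I$ and $T\ge C$, every algorithm has*

$$R_T(\epsilon)\ge c\,T^{3/4}/\ln^8T.$$

The next two theorems determine the worst-case regret of TS-BOCU.

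**Theorem 4.3.** *Let $d$ be any convex distance and let $\alpha>0$. Then TS-BOCU satisfies*

$$\bar R_T\le CT\eta_T^{1/(m+2)}\ln(2T),$$

*and $R_T(\epsilon)=O(T\eta_T^{1/(m+2)}\ln^3T)$ for almost every $\epsilon\in I$.*

**Theorem 4.4.** *In the lower-bound setting, let $m\ge1$, $\alpha\ge0$ and $\beta>0$. For every $T\ge C$, there are $n=m+4$ contexts in $[0,m+2]$ and an IPM for which TS-BOCU has*

$$\bar R_T\ge c\,T^{1-1/(2m+4)}.$$

**Conditions for sublinear regret.** Since $\eta_T\to0$ polynomially, both upper bounds are sublinear for both kernels. The margin need not shrink, and the true distributions need not lie in the uncertainty set. The constants in the almost-everywhere statements may depend on $\epsilon$ and on the instance. A learner who draws the margin once, uniformly from a short interval, obtains the bound on $\bar R_T$ and needs no knowledge of the exceptional margins.

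**Necessity of assumptions.** Proposition 3.2 shows that exceptional margins cannot be removed. The condition $\alpha>0$ in Theorem 4.3 lets the prior supply a random linear perturbation of the objective. We do not know whether it is needed, and Theorem 4.1 does not use it. The lower bounds concern constructed metrics and do not exclude faster rates for particular distances. We claim tightness only for the SE kernel.

**Why TS-BOCU is suboptimal.** In the instance of Theorem 4.4, about $N^m$ decisions become attractive one after another as the margin grows. Each gains about $1/N$ in value when its turn comes, and the most recent one is best by a tiny amount. TS-BOCU picks that decision under its sample. An error of order $N^{-(m+2)}$ in the sample is enough to lose the whole gain. The backward difference gives full credit only to gains made well before $\epsilon$, so Secant-TS avoids this loss.

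## 5 Conclusion

The general BOCU objective can be optimized with sublinear regret for every convex distance, outside a countable set of margins. For the SE kernel, the derivative term raises the optimal worst-case exponent to $3/4$. Secant-TS attains this exponent, while TS-BOCU has exponent $1-1/(2m+4)$. The exact rates for Matérn kernels, and an upper bound for TS-BOCU with $\alpha=0$ and arbitrary $d$, remain open.

## References

A. Bakhtiari, T. Lattimore, and C. Szepesvári. Thompson sampling for bandit convex optimisation. In *Proc. COLT*, 2025.

V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36(1):55–70, 2011.

L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. AMS*, 139(7):2519–2527, 2011.

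J. Gotoh, M. J. Kim, and A. E. B. Lim. Worst-case sensitivity. arXiv:2010.10794, 2020.

Y. Inatsu. Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172, 2025.

Y. Inatsu, S. Takeno, H. Hanada, K. Iwata, and I. Takeuchi. Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty. In *Proc. AISTATS*, 2024.

J. Kirschner, I. Bogunovic, S. Jegelka, and A. Krause. Distributionally robust Bayesian optimization. In *Proc. AISTATS*, 2020.

F. Micheli, E. C. Balta, A. Tsiamis, and J. Lygeros. Wasserstein distributionally robust Bayesian optimization with continuous context. In *Proc. AISTATS*, 2025.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 47(4), 2022.

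A. Saday, Y. C. Yıldırım, and C. Tekin. Robust Bayesian satisficing. In *Proc. NeurIPS*, 2023.

J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. In *Proc. ICML*, 2018.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.

M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 160:19–64, 1988.

S. Takeno, Y. Inatsu, M. Karasuyama, and I. Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. In *Proc. ICML*, 2024.

S. S. Tay, C. S. Foo, D. Urano, R. C. X. Leong, and B. K. H. Low. A unified framework for Bayesian optimization under contextual uncertainty. In *Proc. ICLR*, 2024.

H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517, 1935.

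# A Proofs

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Let $\varpi$ denote a real Schwartz function with compactly supported Fourier transform and $\varpi(0)=1$, in whichever dimension is needed. We use four standard facts about Gaussian measures (see Bogachev, 1998).

- **(G1)** Sample paths are $C^2$, and their $C^2$ norm on a compact box has Gaussian tails. The spectral density of $k$ is positive and continuous. Hence $\mathcal H$ contains every $L^2$ function with Fourier support in a given ball, with $\mathcal H$-norm at most a constant times its $L^2$ norm. Polynomials multiplied by $\varpi(\cdot/R)$ are examples. So $\mathcal H$ is dense in $C^2$ of any box, and every open $C^2$ ball has positive probability.
- **(G2)** If $e_1,\dots,e_m\in\mathcal H$ have invertible Gram matrix $M$, then $f=f^\circ+\sum_ib_ie_i$, where $b\sim\mathcal N(0,M^{-1})$ is independent of $f^\circ$.
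- **(G3)** A Gaussian measure with Cameron–Martin norm $\|\cdot\|$ satisfies $\mathbb P(f+e\in E)\le\exp(\|e\|^2/2)\,\mathbb P(f\in E)^{1/2}$. This follows from the Cameron–Martin formula and Cauchy–Schwarz.
- **(G4)** The posterior in round $t\le T$ is Gaussian, with Cameron–Martin norm $\|e\|_t^2=\|e\|_{\mathcal H}^2+\sigma^{-2}\sum_{s<t}e(x_s,c_s)^2\le(1+T/\sigma^2)\|e\|_{\mathcal H}^2$. Hence the posterior variance of a linear functional is at least its prior variance divided by $1+T/\sigma^2$.

We write $\Delta_t:=\|\tilde{\mathbf f}_t(x_t)-\mathbf f(x_t)\|_\infty$. For a set, $|\cdot|$ denotes Lebesgue measure.

### A.1 Proof of Proposition 3.1

Let $W(u,\epsilon)$ be the right side of (2), and let $\lambda(u,\epsilon):=-\partial^+_\epsilon W(u,\epsilon)$. For small $\theta$ and $\epsilon\in[1/8,3/8]$, we have $|W|\le1$ and $\lambda=1+O(\theta)\in[1/2,3/2]$. For each such $(u,\epsilon)$, put $\varphi=(u,0,1,w)$ and define $\omega(u,\epsilon)\in\mathbb R^n$ by

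$$\omega_i:=\epsilon+\frac{W(u,\epsilon)-\varphi_i}{\lambda(u,\epsilon)}\quad(i<n),\qquad\omega_n:=-\sum_{i<n}\omega_i.$$

This vector does not depend on $w$, and $p^\top\omega=0$. Let $\Omega$ consist of these vectors and the coordinate vectors divided by $8$. The latter make the IPM a metric, and impose no constraint at margins $\epsilon\ge1/8$.

*Lower bound on $v$.* Fix $(u,\epsilon)$ and let $\omega=\omega(u,\epsilon)$. We claim that $\varphi\succeq(W+\lambda\epsilon)\mathbf 1-\lambda\omega$. The first $n-1$ coordinates are equal. Since $|\lambda\omega_i|\le3$ for $i<n$, the last coordinate on the right is at most $3n\le w$. If $d(p,q)\le\epsilon$, then $q^\top\omega\le\epsilon$, and so $q^\top\varphi\ge W(u,\epsilon)$.

*Upper bound on $v$.* Take a supergradient $y$ of $F(\cdot,\epsilon)$ at $u$ with $\|y\|\le K$. Set

$$q_i:=\tfrac1{4n}+\theta y_i\ \ (i\le n-3),\qquad q_{n-1}:=\tfrac12-\epsilon+\theta\big(F(u,\epsilon)-y^\top u\big),\qquad q_n:=0,$$

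and give the remaining mass to $q_{n-2}$. For small $\theta$ this is a probability vector. Concavity gives $q^\top(u',0,1,w)\ge W(u',\epsilon)$ for all $u'$, with equality at $u'=u$. For every $(u',\epsilon')$, convexity in the margin then gives

$$q^\top\omega(u',\epsilon')=\epsilon'+\frac{W(u',\epsilon')-q^\top(u',0,1,w)}{\lambda(u',\epsilon')}\le\epsilon'+\frac{W(u',\epsilon')-W(u',\epsilon)}{\lambda(u',\epsilon')}\le\epsilon.$$

The equality also shows that $q^\top\omega(u',\epsilon')=\epsilon+O(\theta)\ge0$. Hence $d(p,q)\le\epsilon$, while $q^\top\varphi=W(u,\epsilon)$. □

**Coordinates for the lower bounds.** Rescaling $g$, we assume $\alpha+\beta=1$ in all lower bounds. A vector with $\varphi_{n-1}>\varphi_{n-2}$ can be written uniquely as $\varphi=\kappa\mathbf 1+r(u,0,1,w)$, and these coordinates are smooth in $\varphi$. Write $F':=\partial_\epsilon^+F$. If $\|u\|_\infty\le1$, $w\ge3n$ and $\epsilon\in I$, then (1) and (2) give

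$$g(\varphi,\epsilon)=S+\theta rY(u), \tag{5}$$

where

$$S:=\alpha\kappa+\alpha r\Big(\frac{\mathbf 1^\top u}{4n}+\frac12-\epsilon\Big)-\beta r,\qquad Y(u):=\alpha F(u,\epsilon)+\beta F'(u,\epsilon).$$

Define the reference vector

$$\Phi(u):=(u,0,1,3n+1)-\Big(\frac{\mathbf 1^\top u}{4n}+\frac32\Big)\mathbf 1.$$

The vector $r\Phi(u)$ has coordinates $r$, $u$ and $w=3n+1$, and it has $S=-(1+\alpha\epsilon)r$. For a path $f$, we write $u(x)$, $r(x)$ and $S(x)$ for the values at $\mathbf f(x)$.

### A.2 Proof of Proposition 3.2

Apply Proposition 3.1 to

$$F(u,\epsilon):=\max_{\lambda\in[0,1]}\Big\{\lambda(\epsilon-\tfrac15)-\frac{u^2}{2-\lambda}\Big\}.$$

The expression in braces is jointly concave in $(u,\lambda)$ and affine in $\epsilon$, so $F$ is admissible. At $\epsilon=1/5$, the right derivative $F'$ is the largest maximizing $\lambda$. Thus $Y(u)=-\alpha u^2/2+\beta\mathbb 1[u=0]$.

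By (G1), with positive probability $\mathbf f$ is so close to $x\mapsto\Phi(x)$ that (5) applies, $u(x)$ has a zero, $r\ge1/2$, and $S$ varies by at most $\theta\beta/4$. On this event, every $x$ with $u(x)\ne0$ has regret at least $\theta\beta/4$. But $u(x_t)=0$ requires $f(x_t,c^{(1)})=f(x_t,c^{(2)})$, which has probability zero by (G4). □

### A.3 Proof of Proposition 3.3

We first extract a linear perturbation from the prior. Let $\chi(x):=x\,\varpi(x/R)$. As $R\to\infty$, $\chi$ tends to the identity in $C^2$ on bounded sets. Fix $R$ so large that $\chi$ is a diffeomorphism from a neighborhood of $\mathcal X$ onto a neighborhood of a closed ball containing $\mathcal Y:=\chi(\mathcal X)$. Define

$$e_i(x,c):=\chi_i(x)\Big(1-\prod_{j=1}^n\big(1-\varpi(c-c^{(j)})\big)\Big),\qquad i=1,\dots,m.$$

Then $e_i(x,c)=\chi_i(x)$ for $c\in\mathcal C$. Expanding the product and using (G1) gives $\|e_i\|_{\mathcal H}\le C$, wherever the contexts lie. Also $\|\sum_ia_ie_i\|_{\mathcal H}\ge\sup_x|a^\top\chi(x)|\ge c\|a\|$. So (G2) yields

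$$\mathbf f(x)=\mathbf f^\circ(x)+(b^\top\chi(x))\mathbf 1,$$

where $b$ is Gaussian, independent of $f^\circ$, and has covariance eigenvalues in $[c,C]$.

Condition on $f^\circ$. Let $K_0\ge1$ bound the $C^2$ norms of the coordinates of $\mathbf f^\circ\circ\chi^{-1}$ on the ball. By (G1) and stationarity, we may take $\mathbb EK_0^{m+2}\le C$. Put

$$W(y,\epsilon):=v\big(\mathbf f^\circ(\chi^{-1}(y)),\epsilon\big),\qquad W':=\partial_\epsilon^+W,\qquad U:=W+\frac\beta\alpha W'+\frac{2K_0}{\epsilon_-}\epsilon.$$

By (1), $U$ is non-decreasing in $\epsilon\in I$, and $W'(\chi(x),\epsilon)=\delta(\mathbf f(x),\epsilon)$. Maximizing $g(\mathbf f(x),\epsilon)$ is equivalent to maximizing $U(y,\epsilon)+b^\top y$ over $y=\chi(x)\in\mathcal Y$.

On the ball, $K_0\|y\|^2/2-W(y,\epsilon)$ is a maximum over $q$ of convex $CK_0$-Lipschitz functions. It therefore extends to a convex $CK_0$-Lipschitz function on $\mathbb R^m$. Hence Lemma A.2 applies with $K=CK_0$, and it gives uniqueness of the maximizer.

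Let $\tau:=h^{1/(m+1)}$. Sum the bound of that lemma over a tiling by unit cubes, weighting each cube by the supremum of the density of $b$ on it. These weights sum to at most $C$. Integrating over the gap size $J$ gives

$$\int_I\Gamma(\epsilon,h)\,d\epsilon\le\mathbb E\int_0^K\min\Big\{|I|,\frac{CK^{m+1}\tau}J\Big\}\,dJ\le C\tau\ln(1/h).\qquad\square$$

### A.4 Proof of Theorem 4.1

Let $M:=\mathbb E\max_x\|\mathbf f(x)\|_\infty\le C$, and define

$$\Lambda(\epsilon):=\mathbb E\max_xg(\mathbf f(x),\epsilon)+2\alpha M\ln\epsilon.$$

By (1), for $\epsilon'<\epsilon$,

$$v(\varphi,\epsilon)\ge v(\varphi,\epsilon')-2\|\varphi\|_\infty\ln(\epsilon/\epsilon'). \tag{6}$$

Since $\delta$ is non-decreasing in $\epsilon$, so is $\Lambda$. By (1), $|\Lambda|\le C$ on $[\epsilon_-/2,\epsilon_+]$.

Write $g_h:=\alpha v+\beta\delta_h$. The first inequality in (3), together with (6), gives

$$\mathbb E\max_xg(\mathbf f(x),\epsilon)-\mathbb E\max_xg_h(\mathbf f(x),\epsilon)\le\Lambda(\epsilon)-\Lambda(\epsilon-h).$$

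The second inequality in (3) gives $g\ge g_h$. Moreover, $g_h$ is $(\alpha+2\beta/h)$-Lipschitz, and $\tilde f_t$ has the same unconditional law as $f$. Therefore

$$\mathbb E\,g(\mathbf f(x_t),\epsilon)\ge\mathbb E\max_xg_{h_t}(\mathbf f(x),\epsilon)-(\alpha+2\beta/h_t)\,\mathbb E\Delta_t.$$

Summing over $t$ and applying Lemma A.1 proves (4).

Item 1 follows from $\int_I(\Lambda(\epsilon)-\Lambda(\epsilon-h))\,d\epsilon\le h(\Lambda(\epsilon_+)-\Lambda(\epsilon_-/2))$. Item 2 holds wherever $\Lambda$ is differentiable, and item 3 wherever it is continuous. A monotone function is differentiable almost everywhere and has at most countably many discontinuities. □

### A.5 Proof of Theorem 4.2

We build bumps of height about $a$ and width $a^2$ at every scale $a$. With $T$ observations, a bump narrower than $T^{-1/2}$ cannot be located.

*Step 1: the distance.* For $j\ge4$, let

$$u_j:=\frac1j,\qquad a_j:=\frac{2^{-\lfloor j/3\rfloor}}{10},\qquad\vartheta_j:=\frac{\epsilon}{a_j}+\frac{2\pi j}3,\qquad b_j(u):=(a_j^2-|u-u_j|)_+.$$

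Since $a_j^2\le1/(4j(j+1))$, the supports of the $b_j$ are disjoint. The support of $b_i$ is at distance at least $1/(2i^2)$ from $u_j$ for $j\ne i$. With $A(u):=\sum_jj^{-2}|u-u_j|$, define

$$F(u,\epsilon):=\epsilon^2-2(1+\epsilon)A(u)+\sum_jj^{-2}(\sin\vartheta_j-1)\,b_j(u).$$

The terms with index $j$ add up to $j^{-2}$ times

$$-(1+2\epsilon+\sin\vartheta_j)|u-u_j|-(1-\sin\vartheta_j)\max\{|u-u_j|,a_j^2\},$$

which is concave in $u$. Since $b_j\le a_j^2$, the function $F$ is Lipschitz and $\partial_\epsilon^2F\ge2-\sum_jj^{-2}>0$. Apply Proposition 3.1 with a small absolute constant $\theta$. In (5) we then have

$$Y=Y_0+\sum_jj^{-2}\Big(\frac{\beta\cos\vartheta_j}{a_j}+\alpha(\sin\vartheta_j-1)\Big)b_j,\qquad Y_0:=\alpha\epsilon^2+2\beta\epsilon-2(1+\alpha\epsilon)A.$$

The $j$-th summand is at most $a_j/j^2$. If $\cos\vartheta_j\ge1/2$ and $a_j\le\beta/8$, its value at $u_j$ is at least $\beta a_j/(4j^2)$. Call such an index *active*. For every $\epsilon$, each triple $\{3i,3i+1,3i+2\}$ with $i\ge C$ contains an active index.

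*Step 2: an event on which bump $j$ is optimal.* For $\zeta\in[-1,1]$, let $\mathbf f_\zeta(x):=(1+x^2+\zeta x)\Phi(x)$. Let $\mathcal P$ be the set of paths within $C^2$ distance $\rho$ of some $\mathbf f_\zeta$, where $\rho$ is a small absolute constant. On $\mathcal P$, (5) applies, and $x\mapsto u(x)$ is a $C^2$ diffeomorphism onto an interval containing $[-1/3,1/3]$. We may therefore regard $r$, $S$ and $g$ as functions of $u$. They satisfy

$$\tfrac12\le r\le2,\qquad|r'|,|r''|\le3,\qquad S''\le-\tfrac32,\qquad\big|S'(u)+(1+\alpha\epsilon)(2u+\zeta)\big|\le\tfrac18.$$

Let $g_0:=S+\theta rY_0$. The function $Y_0$ is concave, with absolutely bounded values and slopes. So for small $\theta$ we have $g_0''\le-1$ in the sense of distributions. At $u_j$ the derivative of $g_0$ drops by at least $2\theta j^{-2}$. Let $\mu_j(f)$ be the mean of the two one-sided derivatives there, and set

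$$E_j:=\{f\in\mathcal P:|\mu_j(f)|\le\theta j^{-2}\}.$$

On $E_j$, zero is a supergradient at $u_j$, so $g_0(u)\le g_0(u_j)-(u-u_j)^2/2$. On the support of $b_i$ with $i\ne j$, this deficit is at least $1/(8i^4)$. For small $\theta$ it exceeds the gain from that bump, which is at most $2\theta a_i/i^2$. Thus $g\le g_0(u_j)$ wherever $b_j=0$. If $j$ is active, it follows that

$$\text{on }E_j,\text{ every }x\text{ with }|u(x)-u_j|\ge a_j^2\text{ has regret at least }\theta\beta a_j/(8j^2). \tag{7}$$

*Step 3: the probability of $E_j$.* By (G1), choose $e\in\mathcal H$ whose restriction to $\mathcal X\times\mathcal C$ is within $C^2$ distance $\rho/2$ of $x\Phi(x)$. Let $\mathcal B$ be the $C^2$ ball of radius $\rho/2$ around $\mathbf f_0$. For $f\in\mathcal B$, the path $f+\zeta e$ is within $\rho$ of $\mathbf f_\zeta$.

By the implicit function theorem, the solution of $u(x)=u_j$ along this family is Lipschitz in $\zeta$. The $C^2$ bounds then make $\zeta\mapsto\mu_j(f+\zeta e)$ Lipschitz, uniformly in $j$, $f$ and $\epsilon$. For small $\theta$, this function is at least $1/4$ at $\zeta=-1$ and at most $-1/4$ at $\zeta=1$. Hence $f+\zeta e\in E_j$ for a set of $\zeta$ of measure at least $cj^{-2}$. Fubini's theorem and (G3) give

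$$cj^{-2}\,\mathbb P(\mathcal B)\le\int_{-1}^1\mathbb P(f+\zeta e\in E_j)\,d\zeta\le C\,\mathbb P(E_j)^{1/2}.$$

Therefore $\mathbb P(E_j)\ge c_1j^{-4}$ for a constant $c_1>0$.

*Step 4: the learner misses the bump.* Let $\varphi=\mathbf f(x_t)$. On $\mathcal P$, the inequality $|u(x_t)-u_j|<a_j^2$ implies

$$|\varphi_1-\varphi_2-u_j(\varphi_3-\varphi_2)|<2a_j^2.$$

Given the history and $x_t$, the quantity inside the absolute value is Gaussian with variance at least $c/T$, by (G4). So this event has probability at most $C_1a_j^2\sqrt T$ for a constant $C_1$.

Let $j_T$ be the least index such that $C_1a_j^2\sqrt T\le c_1j^{-4}/2$ for all $j\ge j_T$. For $T\ge C$, there is an active $j\in\{j_T,\dots,j_T+4\}$. It satisfies $j\le C\ln T$ and $a_j\ge cT^{-1/4}/\ln^2T$. By (7), the expected regret of every round is at least

$$\frac{c_1}{2j^4}\cdot\frac{\theta\beta a_j}{8j^2}\ge\frac{c\,T^{-1/4}}{\ln^8T}.\qquad\square$$

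### A.6 Proof of Theorem 4.3

By (3) and the Lipschitz property of $\delta_h$,

$$\delta(\mathbf f(x_t),\epsilon)\ge\delta(\tilde{\mathbf f}_t(x_t),\epsilon-h)-2\Delta_t/h.$$

The pair $(\tilde f_t,x_t)$ has the law of $(f,x_\epsilon^*)$. So the expected regret of round $t$ is

$$\mathbb E\big[g(\tilde{\mathbf f}_t(x_t),\epsilon)-g(\mathbf f(x_t),\epsilon)\big]\le(\alpha+2\beta/h)\,\mathbb E\Delta_t+\beta\,\Gamma(\epsilon,h).$$

Lemma A.1 now gives $R_T(\epsilon)\le CT\eta_T/h+\beta T\,\Gamma(\epsilon,h)$. Take $h=\eta_T^{(m+1)/(m+2)}$ and apply Proposition 3.3, noting that $\eta_T\ge c/\sqrt T$. If this $h$ exceeds $\min\{\epsilon_-,1\}/2$, the claim follows instead from the bound $R_T(\epsilon)\le CT$ given by (1).

For the second statement, Proposition 3.3 shows that $\sum_{j\ge C}j^{-3}2^{j/(m+1)}\Gamma(\epsilon,2^{-j})$ is integrable on $I$. It is therefore finite almost everywhere. Since $\Gamma$ is non-decreasing in $h$, at such margins $\Gamma(\epsilon,h)=O(h^{1/(m+1)}\ln^3(1/h))$. Use the same $h$ as before. □

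### A.7 Proof of Theorem 4.4

*Step 1: a counter.* Write $u=(u_0,z)$ with $z\in\mathbb R^m$. For a small constant $c_0\in(0,1)$, let

$$N:=\lceil T^{1/(2m+4)}\rceil,\qquad J:=c_0/N,\qquad P:=J/2,\qquad h:=P/N^m,\qquad h_i:=hN^{i-1}.$$

Then $Jh\le T^{-1/2}$ and $h\ge cNT^{-1/2}$. To a digit vector $a\in\{0,\dots,N-1\}^m$, associate the *site* $z(a):=(h_ia_i)_{i=1}^m$ and the number $s(a):=\sum_ih_ia_i$. These numbers enumerate the multiples of $h$ in $[0,P)$. Define

$$\psi(u,\lambda):=\min\{0,\lambda h-u_0\}+\sum_{i=1}^m\min_{a_i\in\{0,\dots,N-1\}}\big(4Jh_ia_i^2-8Ja_iz_i+\lambda h_ia_i\big),$$

$$Q(u,\tau):=\max_{\lambda\in[0,J]}\{\psi(u,\lambda)-\lambda\tau\}.$$

Since $\psi$ is jointly concave, $Q$ is concave in $u$. It is also convex in $\tau$, and $Q':=\partial_\tau^+Q\in[-J,0]$ is minus the smallest maximizing $\lambda$.

The $i$-th minimum is attained at the digit nearest to $z_i/h_i-\lambda/(8J)$. Let $a(z)$ be the minimizing digits at $\lambda=J$, with ties broken downward. The slopes of $\psi(u,\cdot)$ on $(0,J)$ lie in $[s(a(z)),P]$. If $\|z-z(a)\|_\infty\le h/4$, the minimizing digits equal $a$ for every $\lambda\in[0,J]$. This gives two properties.

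- **(P1)** If $s(a(z))>\tau$, then $Q'=-J$.
- **(P2)** Suppose $\|z-z(a)\|_\infty\le h/4$. If $u_0\le0$, then $Q'=-J\,\mathbb 1[s(a)>\tau]$. If $u_0\ge Jh$, then $Q'=-J\,\mathbb 1[s(a)+h>\tau]$.

Next we add a preference for sites with large $s(a)$. Let $\bar z$ be the projection of $z$ onto $\prod_i[0,(N-1)h_i]$, and put

$$B(z):=\sum_i\big(\bar z_i-4\operatorname{dist}(\bar z_i,h_i\mathbb Z)\big),\qquad D(z):=\|z-\bar z\|_1.$$

Then $|B|\le2P$ and $B(z(a))=s(a)$. Moreover,

$$B(z)-D(z)\le s(a(z))-\|z-z(a(z))\|_1. \tag{8}$$

This holds coordinate by coordinate. Outside $[0,(N-1)h_i]$, the $i$-th terms are equal. Inside, the offset $z_i-h_ia_i(z)$ lies in $[-3h_i/8,5h_i/8]$, so $\operatorname{dist}(z_i,h_i\mathbb Z)$ is at least $3/5$ of its absolute value.

*Step 2: the distance.* Let $\tau=\tau(\epsilon)\in[-P,2P)$ be the residue of $\epsilon$ modulo $3P$. Take a smooth cutoff $\Xi$ with values in $[0,1]$, compactly supported in $(-P,2P)$ and equal to $1$ on $[0,P]$. We may require $|\Xi'|\le C/P$ and $|\Xi''|\le C/P^2$. Define

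$$Z(u,\tau):=Q(u,\tau)-\psi(u,0)+\tau B(z),\qquad A(z):=8P\sum_{i=1}^m\sum_{j=0}^{2N-2}|z_i-jh_i/2|,$$

$$F(u,\epsilon):=\psi(u,0)+\Xi(\tau)Z(u,\tau)-A(z)-\epsilon D(z)+C_0\epsilon^2.$$

We check that $F$ is admissible.

- *Concavity.* The function $(1-\Xi)\psi(\cdot,0)+\Xi Q$ is concave in $u$, as is $-\epsilon D$. Each summand of $B$ is piecewise linear, with slope jumps of size at most $8$ at the points $jh_i/2$. Since $|\Xi\tau|\le2P$, the function $\Xi\tau B-A$ is concave too.
- *Convexity.* The function $Z$ is convex in $\tau$, with $|Z|\le8P^2$ and $|\partial_\tau^+Z|\le4P$. Hence $\partial_\tau^2(\Xi Z)\ge-C$ in the sense of distributions. An absolute constant $C_0$ therefore makes $F$ convex in $\epsilon$.
- *Lipschitz bounds.* Since $JN=c_0$, the function $F+\epsilon D$ is $Cc_0$-Lipschitz in $z$ for $\|\cdot\|_1$, with $C$ absolute. It is $1$-Lipschitz in $u_0$. The values of $F$ and $F'$ are bounded in terms of $m$.

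So $F$ is $K(m)$-admissible, and Proposition 3.1 applies with $\theta=\theta(m)$. When $\tau\in[0,P)$,

$$F'(u,\epsilon)=Q'(u,\tau)+B(z)-D(z)+2C_0\epsilon. \tag{9}$$

*Step 3: the best site.* Call $\epsilon\in I$ *good* if $\tau\in[s(a^*),s(a^*)+h)$ for some $a^*$ whose digits all lie in $[(N-1)/3,2(N-1)/3]$. For $T\ge C$, the good margins have measure at least $c$. Fix one, and write $z^*:=z(a^*)$ and $s^*:=s(a^*)$. Every digit vector $a$ satisfies

$$\|z(a)-z^*\|_1\le5\,|s(a)-s^*|. \tag{10}$$

Indeed, if $i$ is the highest differing digit, it contributes at least $h_i$ to both differences. The lower digits together contribute at most $2h_i/3$ in absolute value.

Let $u=(u_0,z)$ and $u^*=(u_0^*,z^*)$ with $u_0,u_0^*\le0$, and put $a=a(z)$. By (P2), $Q'(u^*,\tau)=0$. We claim that

$$F'(u,\epsilon)-F'(u^*,\epsilon)\le-|s(a)-s^*|-\|z-z(a)\|_1\le-\tfrac15\|z-z^*\|_1.$$

If $s(a)\le s^*$, the first inequality follows from (8), (9) and $Q'\le0$. Otherwise $s(a)>\tau$, and we also use (P1) and $J=2P\ge2|s(a)-s^*|$. The second inequality follows from (10).

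When $u_0\le0$, $F$ does not depend on $u_0$. Since $D(z^*)=0$, we get $F(u,\epsilon)-F(u^*,\epsilon)\le Cc_0\|z-z^*\|_1$. Choosing $c_0$ small in terms of $\beta$ gives

$$Y(u)-Y(u^*)\le-\tfrac\beta6\|z-z^*\|_1. \tag{11}$$

*Step 4: two events.* Take the contexts, in order, to be

$$T^{-1/2},\ 1,\ \dots,\ m,\ 0,\ m+1,\ m+2.$$

Then $r(x)u_0(x)=f(x,T^{-1/2})-f(x,0)$. Fix a smooth function on $\mathcal X\times[0,m+2]$ with two properties. Its values at the integer contexts are the last $n-1$ coordinates of $\Phi((0,x))$, and its derivative in the context is $-2$ on $\mathcal X\times[0,1/2]$. Let $E$ be the $C^2$ ball of small radius $\rho$ around this function. The event $E$ does not depend on $T$, and $\mathbb P(E)>0$ by (G1).

For $T\ge C$ and any path in $E$, (5) applies, $u_0<0$ and $r\in[1/2,2]$. The map $x\mapsto z(x)$ is $C^1$-close to the identity, so it is bi-Lipschitz and its image contains every site. Both $r$ and $S$ are $C(\rho+T^{-1/2})$-Lipschitz. Let $x^*$ solve $z(x^*)=z^*$. By (5) and (11),

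$$g(\mathbf f(x),\epsilon)-g(\mathbf f(x^*),\epsilon)\le\big(C(\rho+T^{-1/2})-c\theta\beta\big)\|x-x^*\|.$$

For small $\rho$ and large $T$, the point $x^*$ is thus the unique maximizer. So whenever $\tilde f_t\in E$, TS-BOCU picks the decision whose sampled coordinate $z$ equals $z^*$.

Let $\pi$ be a polynomial that vanishes at $0,1,\dots,m+2$ and has $\pi'(0)=6$. Put $e(x,c):=\varpi(x/R)\varpi(c)\pi(c)\in\mathcal H$, for a large fixed $R$. For $T\ge C$, its derivative in the context lies in $[5,7]$ on $\mathcal X\times[0,T^{-1/2}]$. Adding $e$ to a path leaves $r$ and $z$ unchanged. Every path in $E+e$ has $u_0\ge T^{-1/2}\ge Jh$.

On $\mathcal X\times\mathcal C$ we have $|e|\le7T^{-1/2}$, so $\|e\|_t\le C$ for $t\le T$ by (G4). Let $\mathbb P_t$ denote the posterior. By (G3), $\mathbb P_t(E+e)\ge c\,\mathbb P_t(E)^2$. Since $f$ and $\tilde f_t$ are conditionally independent, Jensen's inequality gives

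$$\mathbb P(\tilde f_t\in E,\ f\in E+e)\ge c\,\mathbb E[\mathbb P_t(E)^3]\ge c\,\mathbb P(E)^3. \tag{12}$$

*Step 5: the regret.* Suppose that the event in (12) occurs and that $\Delta_t\le c_1h$, for a small constant $c_1$. The true coordinate $z(x_t)$ is then within $h/4$ of $z^*$. Since $s^*+h>\tau$, (P2) gives $Q'=-J$ at $x_t$.

Let $a'$ be $a^*$ with its first digit lowered by one, and let $x'$ have true coordinate $z(a')$. Since $s(a')+h=s^*\le\tau$, (P2) gives $Q'=0$ at $x'$. We have $\|x'-x_t\|\le Ch$, and all other terms in (5) and (9) are $C$-Lipschitz in $x$. As $h/J\to0$, the regret of the round is at least

$$\theta\beta J/2-Ch\ge\theta\beta J/4.$$

All contexts lie in a fixed interval, so $\eta_T=\tilde O(T^{-1/2})$. By Markov's inequality and Lemma A.1,

$$\sum_{t\le T}\mathbb P(\Delta_t>c_1h)\le CT\eta_T/h=\tilde O(T/N)=o(T).$$

With (12), this gives $R_T(\epsilon)\ge cTJ\ge cT^{1-1/(2m+4)}$ at every good margin. □

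### A.8 Proof of Lemma A.1

**Lemma A.1.** *If each $x_t$ is a measurable function of the history and a posterior sample $\tilde f_t$, then $\sum_{t\le T}\mathbb E\Delta_t\le CT\eta_T$.*

*Proof.* The argument follows Takeno et al. (2024). Let $\sigma_{t-1}$ be the posterior standard deviation, and put $s_t(x):=\max_{c\in\mathcal C}\sigma_{t-1}(x,c)$. This function is $C$-Lipschitz, because conditioning does not increase the variance of $f(x,c)-f(x',c)$.

Take a $(1/T)$-net of $\mathcal X$ with at most $CT^m$ points. Let $\xi_t$ be the maximum of $|\tilde f_t-f|/\sigma_{t-1}$ over the net and the contexts. Given the history, each ratio is the absolute value of an $\mathcal N(0,2)$ variable. Hence $\mathbb E\xi_t^2\le C\ln(2nT)$. Rounding $x_t$ to the net and using (G1) gives

$$\mathbb E\Delta_t\le\mathbb E[\xi_ts_t(x_t)]+C\sqrt{\ln(2nT)}/T.$$

The context $c_t$ is independent of $x_t$ and the history, so $p_{\min}\mathbb E\,s_t(x_t)^2\le\mathbb E\,\sigma^2_{t-1}(x_t,c_t)$. Also $\sum_{t\le T}\sigma_{t-1}^2(x_t,c_t)\le2\gamma_T/\ln(1+\sigma^{-2})$ (Srinivas et al., 2010, Lemmas 5.3 and 5.4). Cauchy–Schwarz and $\gamma_T\ge\gamma_1>0$ complete the proof. □

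### A.9 Proof of Lemma A.2

**Lemma A.2.** *Let $\mathcal Y\subset\mathbb R^m$ be compact and let $K\ge1$. Assume the following.*

1. *$W:\mathcal Y\times(0,\infty)\to\mathbb R$ is continuous and convex in $\epsilon$, with $W':=\partial_\epsilon^+W\in[-K,0]$ for $\epsilon\in[\epsilon_-/2,\epsilon_+]$.*
2. *There are convex $K$-Lipschitz functions $H_\epsilon$ on $\mathbb R^m$ such that, on $\mathcal Y$, the sum $H_\epsilon+W(\cdot,\epsilon)$ does not depend on $\epsilon\in I$.*
3. *$U:\mathcal Y\times I\to[-K,K]$ is upper semicontinuous in $y$ and non-decreasing in $\epsilon$.*

*Then, for each $\epsilon\in I$ and almost every $b$, the function $U(y,\epsilon)+b^\top y$ has a unique maximizer $y(\epsilon,b)$. Let $0<h\le\min\{\epsilon_-,1\}/2$, $\tau:=h^{1/(m+1)}$ and $0<J\le K$. For every unit cube $\mathcal Q$, the pairs $(\epsilon,b)\in I\times\mathcal Q$ satisfying*

$$W'(y(\epsilon,b),\epsilon)-W'(y(\epsilon,b),\epsilon-h)\ge J \tag{13}$$

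*have measure at most $C_mK^{m+1}\tau/J$, where $C_m$ depends only on $m$.*

*Proof.* Let $G(\epsilon,b):=\max_y\{U(y,\epsilon)+b^\top y\}$. It is convex in $b$ and non-decreasing in $\epsilon$. Every maximizer is a subgradient in $b$. So the maximizer is unique, and equals $\nabla_bG$, wherever this gradient exists. We discard the remaining null set.

Put $L:=J/(4\tau)$. Call $(\epsilon,b)$ *regular* if $G(\epsilon',b)-G(\epsilon,b)\le L(\epsilon'-\epsilon)$ for all $\epsilon'\in[\epsilon,\epsilon_+]$. The function $G(\cdot,b)$ increases by at most $2K$ on $I$. By the weak-type Hardy–Littlewood inequality, the irregular pairs in $I\times\mathcal Q$ have measure at most $CK/L=4CK\tau/J$, with $C$ absolute.

Let $B_\epsilon$ be the set of $b\in\mathcal Q$ for which $(\epsilon,b)$ is regular and satisfies (13). It remains to bound $\int_I|B_\epsilon|\,d\epsilon$.

*Claim.* Let $\epsilon'\ge\epsilon+2h$, $b\in B_\epsilon$ and $b'\in B_{\epsilon'}$, with maximizers $y$ and $y'$. Suppose that $\tau b+\xi=\tau b'+\xi'$ for some $\xi\in\partial H_\epsilon(y)$ and $\xi'\in\partial H_{\epsilon'}(y')$. Then

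$$W'(y',\epsilon')\ge W'(y,\epsilon)+J/4.$$

To prove the claim, add the subgradient inequalities for $G(\epsilon,\cdot)$ at $b$ and for $G(\epsilon',\cdot)$ at $b'$. Monotonicity and regularity give

$$(b'-b)^\top(y'-y)\ge\big[G(\epsilon',b')-G(\epsilon,b')\big]-\big[G(\epsilon',b)-G(\epsilon,b)\big]\ge-L(\epsilon'-\epsilon).$$

Next add the subgradient inequalities for $H_\epsilon$ at $y$ and for $H_{\epsilon'}$ at $y'$. Since $\xi-\xi'=\tau(b'-b)$, assumption 2 gives

$$\big[W(y',\epsilon')-W(y',\epsilon)\big]-\big[W(y,\epsilon')-W(y,\epsilon)\big]\ge(\xi-\xi')^\top(y'-y)\ge-\tfrac J4(\epsilon'-\epsilon).$$

By convexity, the second bracket is at least $W'(y,\epsilon)(\epsilon'-\epsilon)$. By (13), $W'(y',\cdot)\le W'(y',\epsilon')-J$ on $[\epsilon,\epsilon'-h]$, which is at least half of $[\epsilon,\epsilon']$. So the first bracket is at most $(W'(y',\epsilon')-J/2)(\epsilon'-\epsilon)$. The claim follows.

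Now take any grid of margins in $I$ with spacing $2h$. For each margin in the grid, choose a compact set $B'_\epsilon\subset B_\epsilon$ and define

$$Z_\epsilon:=\{\tau b+\xi:\ b\in B'_\epsilon,\ \xi\in\partial H_\epsilon(y(\epsilon,b))\}.$$

Lemma A.3 gives $|Z_\epsilon|\ge\tau^m|B'_\epsilon|$. All these sets lie in one ball of radius $K+\sqrt m$. By the claim and $W'\in[-K,0]$, no point belongs to more than $1+4K/J\le5K/J$ of them. Taking the supremum over the compact subsets, we obtain

$$\sum_{\epsilon\text{ in the grid}}|B_\epsilon|\le C_m\tau^{-m}K^{m+1}/J.$$

Integrate over the offset of the grid in $[0,2h)$, and use $h\tau^{-m}=\tau$. □

### A.10 Proof of Lemma A.3

**Lemma A.3.** *Let $G,H:\mathbb R^m\to\mathbb R$ be convex, let $B$ be compact, and let $\tau>0$. Then*

$$Z:=\{\tau b+\xi:\ b\in B,\ y\in\partial G(b),\ \xi\in\partial H(y)\}$$

*is compact, and $|Z|\ge\tau^m|B|$.*

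*Proof.* Subdifferentials of finite convex functions are locally bounded and have closed graphs, so $Z$ is compact. Choose smooth, strongly convex functions $G_j\to G$ and $H_j\to H$, converging locally uniformly. Put $\Psi_j(b):=\tau b+\nabla H_j(\nabla G_j(b))$.

This map is injective, because monotonicity of the gradients gives

$$\big(\Psi_j(b)-\Psi_j(b')\big)^\top\big(\nabla G_j(b)-\nabla G_j(b')\big)>0\qquad\text{for }b\ne b'.$$

Its Jacobian matrix is $\tau\,\mathrm{Id}+\nabla^2H_j\,\nabla^2G_j$. A product of two positive definite matrices has positive eigenvalues, so the determinant is at least $\tau^m$. Hence $|\Psi_j(B)|\ge\tau^m|B|$.

The gradients of $G_j$ and $H_j$ are locally bounded, uniformly in $j$. Passing to the limit in the subgradient inequalities shows that every limit point of a sequence $\Psi_j(b_j)$, with $b_j\in B$, lies in $Z$. Thus every open neighborhood of $Z$ contains $\Psi_j(B)$ for large $j$. Outer regularity of Lebesgue measure gives $|Z|\ge\tau^m|B|$. □
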